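# An elementary proof of the noncoincidence of approximate and limiting subdifferentials on $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_f$ be a finite Lipschitz integral functional on a separable space $L^1(T,\mathbf R^n)$ over a nonzero, complete, $\sigma$-finite, atomless measure. Jourani and Thibault proved that if $f(t,\cdot)$ is not subdifferentially regular at $x_0(t)$ for a.e. $t$, then the limiting subdifferential of $I_f$ at $x_0$ is strictly smaller than the approximate one, which equals its sequential version and the Clarke subdifferential. Their proof rests on theorems of Giner and Chieu. We give a short proof that uses no previous result on integral functionals. Under the same assumptions on $I_f$, it also characterizes coincidence at a point and recovers their theorem on coincidence over a dense set.

**Key Words.** Subdifferential, Integral functional, Decomposable set, Atomless measure.

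**AMS subject classification.** 49J52, 28B20.

## 1 Introduction

Optimality conditions in the calculus of variations often require subgradients of a functional
$$I_f(x):=\int_T f(t,x(t))\,d\mu,\qquad x\in L^1(T,\mathbf R^n).$$
Mordukhovich's limiting subdifferential [13] and Ioffe's approximate subdifferential [10] agree in finite dimensions. Jourani and Thibault [11, Theorem 4.2] showed that, for an atomless measure and a finite Lipschitz $I_f$ on a separable $L^1$, they differ at every $x_0$ along which the integrand is almost nowhere regular.

Their argument combines three earlier theorems:

- Giner's description of the Clarke and approximate subdifferentials of $I_f$ [7, Corollary 3.4];
- Giner's theorem passing regularity from $I_f$ to the integrand [7, Theorem 3.1];
- Chieu's formula for the limiting subdifferential [4, Theorem 3.2].

Later work has mainly sought greater generality. Giner [8] treats reflexive Lebesgue spaces, and Giner and Penot [9] obtain exact formulas under regularity assumptions on the integrand. Evgeniev [6] computes the Clarke subdifferential in Lebesgue–Bochner spaces through tangent cones to decomposable sets.

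The purpose of this note is to prove the whole theorem directly. We gather the Dini subgradients of $f(t,\cdot)$ at points near $x_0(t)$ into decomposable sets $G_k\subset L^\infty$. One measurable selection shows that the support function of $G_k$ dominates the Clarke derivative of $I_f$. This single estimate replaces both theorems of [7]. With a least-norm argument in $\mathbf R^m$, it gives the equality of the Clarke and approximate subdifferentials. With a pointwise comparison lemma, which also replaces Chieu's theorem, it gives the noncoincidence.

Besides basic integration theory, we take for granted only the three textbook facts listed in Section 2. We use no tangent cones, subdifferential calculus or variational principle, and neither Rademacher's theorem nor Lyapunov's convexity theorem.

The three lemmas below are known in substance. They are proved in full and credited where they occur. The coincidence criterion in Theorem 4.1 can also be deduced from the formulas of [4, 7]. Our contribution is the short route to these results. We know [4, 7] through their statements in [11], so we do not claim that each individual step is absent from those papers.

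Section 2 fixes the notation. Section 3 relates the subdifferentials of an arbitrary Lipschitz function. Section 4 proves the noncoincidence theorem and the result on dense coincidence.

## 2 Background

Let $g$ be an extended real-valued function on a Banach space $X$, finite at $x$. Its lower Dini derivative and its Dini and Fenchel subdifferentials are
$$g^-(x;h)=\liminf_{h'\to h,\ r\downarrow0}\frac{g(x+rh')-g(x)}{r},$$
$$\partial^-g(x)=\{x^*:\langle x^*,h\rangle\le g^-(x;h)\ \ \forall h\},$$
$$\partial^{\rm Fen}g(x)=\{x^*:\langle x^*,h\rangle\le g(x+h)-g(x)\ \ \forall h\}.$$
Assume now that $g$ is Lipschitz. One may then keep $h'=h$ in the definition of $g^-$. The Clarke derivative and subdifferential are
$$g^\circ(x_0;h)=\limsup_{x\to x_0,\ r\downarrow0}\frac{g(x+rh)-g(x)}{r},\qquad \partial_Cg(x_0)=\{x^*:\langle x^*,h\rangle\le g^\circ(x_0;h)\ \ \forall h\}.$$
The function $g$ is *(subdifferentially) regular* at $x_0$ if $\partial^-g(x_0)=\partial_Cg(x_0)$. For $\varepsilon\ge0$, put
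$$\partial^F_\varepsilon g(x)=\Big\{x^*:\liminf_{h\to0}\frac{g(x+h)-g(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$
The three subdifferentials to be compared are the following.

- The *limiting subdifferential* $\partial_Lg(x_0)$ consists of the weak-star limits of sequences $x_k^*\in\partial^F_{\varepsilon_k}g(x_k)$ with $x_k\to x_0$ and $\varepsilon_k\downarrow0$.
- The *sequential approximate subdifferential* $\partial_A^{\rm seq}g(x_0)$ consists of the weak-star limits of sequences $x_k^*\in\partial^-g(x_k)$ with $x_k\to x_0$.
- The *approximate subdifferential* $\partial_Ag(x_0)$ consists of those $x^*$ which, for every finite dimensional subspace $L$, are weak-star limits of nets $x_i^*\in\partial^-g_{x_i+L}(x_i)$ with $x_i\to x_0$. Here $g_S$ equals $g$ on $S$ and $+\infty$ elsewhere.

Throughout, $(T,\mathcal T,\mu)$ is a nonzero, complete, $\sigma$-finite, atomless measure space for which $L^1(T,\mathbf R^n)$ is separable. The Euclidean norm and inner product are written $|u|$ and $u\cdot v$. A *measurable integrand* is a $\mathcal T\otimes\mathcal B(\mathbf R^m)$-measurable function $f:T\times\mathbf R^m\to\mathbf R\cup\{+\infty\}$, and $f_t:=f(t,\cdot)$. We call $I_f$ *finite* if $f(\cdot,x(\cdot))$ is integrable for every $x\in L^1(T,\mathbf R^m)$.

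We use the following classical facts.

**(S)** [3, Theorems III.22 and III.23] If $S\in\mathcal T\otimes\mathcal B(\mathbf R^m)$, then its projection $E$ on $T$ belongs to $\mathcal T$, and there is a measurable $y:E\to\mathbf R^m$ with $(t,y(t))\in S$ for all $t\in E$.

**(P)** (Sierpiński; see [1, Section 1.12]) For any integrable $w\ge0$ and integer $N\ge1$, there is a measurable partition $A_1,\dots,A_N$ of $T$ with $\int_{A_i}w\,d\mu=\frac1N\int_Tw\,d\mu$ for all $i$.

**(C)** [5, Propositions 2.1.2 and 2.2.7] For Lipschitz $g$, the set $\partial_Cg(x)$ is nonempty and $g^\circ(x;h)=\max\{\langle x^*,h\rangle:x^*\in\partial_Cg(x)\}$. If $g$ is also convex, then $\partial_Cg(x)=\partial^{\rm Fen}g(x)$.

## 3 Relationships between the subdifferentials of a Lipschitz function

Let $g$ be Lipschitz on a Banach space. The definition of $g^\circ$ gives
$$\limsup_{x\to x_0}g^-(x;h)\le g^\circ(x_0;h). \tag{1}$$
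We also have
$$\partial^{\rm Fen}g(x_0)\subset\partial^-g(x_0)\subset\partial_A^{\rm seq}g(x_0)\subset\partial_Ag(x_0)\subset\partial_Cg(x_0). \tag{2}$$
The first two inclusions are immediate, and the third holds because $\partial^-g(x)\subset\partial^-g_{x+L}(x)$. For the last, fix $h$ and take $L=\mathbf Rh$. Every $x_i^*\in\partial^-g_{x_i+L}(x_i)$ satisfies $\langle x_i^*,h\rangle\le g^-(x_i;h)$, and (1) allows us to pass to the limit.

In finite dimensions, nearby Dini subgradients recover the Clarke derivative. This is a standard consequence of Clarke's gradient formula [5, Theorem 2.5.1]. For completeness we give a direct proof, based on the Moreau envelope.

**Lemma 3.1** *Let $g:\mathbf R^n\to\mathbf R$ be $\gamma$-Lipschitz, $u,v\in\mathbf R^n$, $\delta>0$ and $c<g^\circ(u;v)$. Then there are $w$ with $|w-u|<\delta$ and $q\in\partial^-g(w)$ with $q\cdot v>c$.*

**Proof.** Suppose not. For $\lambda>0$, put $g_\lambda(y)=\min_w\{g(w)+|y-w|^2/(2\lambda)\}$. A minimizer $w$ satisfies $|y-w|\le2\gamma\lambda$ and $q:=(y-w)/\lambda\in\partial^-g(w)$. In particular $g-2\gamma^2\lambda\le g_\lambda\le g$.

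If $2\gamma\lambda<\delta/2$ and $|y-u|<\delta/2$, then $q\cdot v\le c$. Using $w$ as a competitor at $y+sv$, we get
$$g_\lambda(y+sv)-g_\lambda(y)\le sc+\frac{s^2|v|^2}{2\lambda}\qquad(s>0).$$
Divide a segment $[y,y+rv]\subset B(u,\delta/2)$, with $r>0$, into $N$ equal parts and add these inequalities:
$$g_\lambda(y+rv)-g_\lambda(y)\le rc+\frac{r^2|v|^2}{2\lambda N}.$$
Letting $N\to\infty$ and then $\lambda\downarrow0$ gives $g(y+rv)-g(y)\le rc$. Hence $g^\circ(u;v)\le c$, a contradiction. ■

## 4 Noncoincidence for integral functionals

From now on $X=L^1(T,\mathbf R^n)$ and $X^*=L^\infty(T,\mathbf R^n)$. We first prove two lemmas. They are the only places where the absence of atoms is used.

The first is a form of Giner's principle that local minimizers of integral functionals are pointwise minimizers ([14]; see also [11, Lemma 4.1]). Jourani and Thibault use this principle for the Lipschitz property and the convexity of the integrand, and they note that Chieu's formula follows from it. We use it in the same three ways, and once more for the Clarke derivative.

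**Lemma 4.1** *Let $\varphi,\psi$ be measurable integrands on $T\times\mathbf R^m$ with $I_\varphi,I_\psi$ finite and $\varphi(t,0)=\psi(t,0)$ a.e. If $I_\varphi\le I_\psi$ near $0$ in $L^1(T,\mathbf R^m)$, then $\varphi(t,\cdot)\le\psi(t,\cdot)$ on $\mathbf R^m$ for a.e. $t$. In particular $I_\varphi\le I_\psi$ everywhere.*

**Proof.** Otherwise (S) gives a set $E$ of positive measure and a measurable $y$ with $\varphi(t,y(t))>\psi(t,y(t))$ on $E$. Shrinking $E$, we may assume that $\mu(E)<\infty$ and that $y$ is bounded. By (P), $E$ has subsets $A$ of arbitrarily small positive measure. The functions $h=\mathbf 1_Ay$ then have arbitrarily small norm, whereas
$$I_\varphi(h)-I_\psi(h)=\int_A[\varphi(t,y(t))-\psi(t,y(t))]\,d\mu>0.$$
This contradicts the hypothesis. ■

A set $G\subset X^*$ is *decomposable* if $\mathbf 1_Aq+\mathbf 1_{T\setminus A}p\in G$ whenever $p,q\in G$ and $A\in\mathcal T$. The second lemma expresses the familiar convexity of weak closures of such sets, usually derived from Lyapunov's theorem (compare [12]). We prove it by needle variations and an averaging of squared norms, in the spirit of Cassels' proof of the Shapley–Folkman–Starr theorem [2].

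**Lemma 4.2** *Let $G\subset X^*$ be nonempty and decomposable, with $\|p\|_\infty\le\gamma$ for all $p\in G$. If $\langle x^*,h\rangle\le\sup_{p\in G}\langle p,h\rangle$ for all $h\in X$, then $x^*$ belongs to the weak-star closure of $G$.*

**Proof.** Fix $h_1,\dots,h_m\in X$ and put $\Lambda p=(\langle p-x^*,h_j\rangle)_{j\le m}\in\mathbf R^m$. Let $z$ be a point of least norm in the closure of $\Lambda(G)$. We must show that $z=0$.

Take the partition $A_1,\dots,A_N$ given by (P) for $w=2\gamma\sum_j|h_j|$, and put $c=\int_Tw\,d\mu$. For $p,q\in G$, let $p_i\in G$ equal $q$ on $A_i$ and $p$ elsewhere. The vectors $d_i=\Lambda p_i-\Lambda p$ satisfy $|d_i|\le c/N$ and $\sum_id_i=\Lambda q-\Lambda p$. Therefore
$$N|z|^2\le\sum_{i=1}^N|\Lambda p+d_i|^2\le N|\Lambda p|^2+2\,\Lambda p\cdot(\Lambda q-\Lambda p)+\frac{c^2}{N}.$$
Let first $\Lambda p\to z$ and then $N\to\infty$. We obtain $|z|^2\le z\cdot\Lambda q$ for every $q\in G$. With $h=-\sum_jz_jh_j$, this reads
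$$|z|^2\le\langle x^*,h\rangle-\langle q,h\rangle\qquad\forall q\in G.$$
By hypothesis the infimum of the right side over $q$ is at most $0$. So $z=0$. ■

The following statement contains Theorem 4.2 of [11].

**Theorem 4.1** *Let $\mu$ be as in Section 2. Let $f$ be a measurable integrand on $T\times\mathbf R^n$ such that $I_f$ is finite on $X$ and Lipschitz on some ball. Then $I_f$ and almost all $f_t$ are globally Lipschitz, and for every $x_0\in X$,*
$$\partial_LI_f(x_0)\subset\partial_A^{\rm seq}I_f(x_0)=\partial_AI_f(x_0)=\partial_CI_f(x_0). \tag{3}$$
*The inclusion in (3) is an equality if and only if*
$$\partial_Cf_t(x_0(t))=\partial^{\rm Fen}f_t(x_0(t))\quad\text{for a.e. }t. \tag{4}$$
*In particular, the inclusion is strict if $f_t$ fails to be regular at $x_0(t)$ for a.e. $t$, or merely for all $t$ in a set of positive measure.*

**Proof.** Write $I=I_f$, and let $I$ be $\gamma$-Lipschitz near $\bar x$. Apply Lemma 4.1 to
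$$\varphi(t,u,v)=f_t(\bar x(t)+u),\qquad\psi(t,u,v)=f_t(\bar x(t)+v)+\gamma|u-v|.$$
Since $f_t(\bar x(t))$ is finite a.e., almost every $f_t$ is finite and $\gamma$-Lipschitz on $\mathbf R^n$. Hence $I$ is $\gamma$-Lipschitz on $X$. After setting $f_t=0$ on a negligible set, we may assume that every $f_t$ is $\gamma$-Lipschitz.

The limits defining $f_t^-(u;v)$ and $f_t^\circ(u;v)$ can then be taken along rational points and steps, so both functions are measurable in $(t,u,v)$. The relation $q\in\partial^-f_t(u)$ need only be tested on rational $v$, so it defines a measurable set of triples $(t,u,q)$.

*Step 1: the limiting subdifferential.* Let $x_k^*\in\partial^F_{\varepsilon_k}I(x_k)$ converge weak-star to $x^*$, with $x_k\to x_0$ and $\varepsilon_k\downarrow0$. For each $k$ and all $h$ near $0$,
$$\langle x_k^*,h\rangle-(\varepsilon_k+1/k)\|h\|\le I(x_k+h)-I(x_k).$$
Both sides are finite integral functionals of $h$ whose integrands vanish at $0$. By Lemma 4.1 the inequality holds for all $h\in X$. Letting $k\to\infty$ gives $x^*\in\partial^{\rm Fen}I(x_0)$. Conversely, every Fenchel subgradient is clearly a limiting one. Thus
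$$\partial_LI(x_0)=\partial^{\rm Fen}I(x_0), \tag{5}$$
and the inclusion in (3) follows from (2).

*Step 2: the main estimate.* Fix a measurable $\rho>0$ with $\int_T\rho\,d\mu=1$. Let $G_k$ be the set of measurable $p:T\to\mathbf R^n$ for which some measurable $x$ satisfies
$$|x(t)-x_0(t)|\le\rho(t)/k\quad\text{and}\quad p(t)\in\partial^-f_t(x(t))\quad\text{a.e.}$$
The set $G_k$ is decomposable, since the functions $x$ can be glued along with the functions $p$. Its elements satisfy $\|p\|_\infty\le\gamma$. The difference quotients of $f_t$ in the direction $h(t)$ are bounded by $\gamma|h(t)|$, so Fatou's lemma gives
$$\langle p,h\rangle\le\int_Tf_t^-(x(t);h(t))\,d\mu\le I^-(x;h)\qquad\forall h\in X.$$
Hence
$$\text{each }p\in G_k\text{ lies in }\partial^-I(x)\text{ for some }x\text{ with }\|x-x_0\|\le1/k. \tag{6}$$

We claim that, for all $h\in X$ and all $k$,
$$I^\circ(x_0;h)\le\int_Tf_t^\circ(x_0(t);h(t))\,d\mu\le\sup_{p\in G_k}\langle p,h\rangle. \tag{7}$$
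The first inequality is Clarke's usual estimate [5, Section 2.7]. Take $x_j\to x_0$ and $r_j\downarrow0$ realizing $I^\circ(x_0;h)$, pass to a subsequence along which $x_j\to x_0$ a.e., and apply Fatou's lemma to the upper limit.

For the second inequality, let $\varepsilon>0$. The conditions
$$|u-x_0(t)|\le\rho(t)/k,\qquad q\in\partial^-f_t(u),\qquad q\cdot h(t)\ge f_t^\circ(x_0(t);h(t))-\varepsilon\rho(t)$$
define a measurable set of triples $(t,u,q)$. By Lemma 3.1 its projection is all of $T$. So (S) provides $p\in G_k$ with
$$\langle p,h\rangle\ge\int_Tf_t^\circ(x_0(t);h(t))\,d\mu-\varepsilon.$$
This proves (7), and shows that $G_k\ne\emptyset$.

By (6) and (1), the upper limit as $k\to\infty$ of the last member of (7) is at most $I^\circ(x_0;h)$. Consequently
$$I^\circ(x_0;h)=\int_Tf_t^\circ(x_0(t);h(t))\,d\mu\qquad\forall h\in X. \tag{8}$$

*Step 3: the equalities in (3).* Let $x^*\in\partial_CI(x_0)$ and let $(h_j)$ be dense in $X$. By (7), Lemma 4.2 applies to $x^*$ and each $G_k$. Choose $p_k\in G_k$ with
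$$|\langle p_k-x^*,h_j\rangle|\le1/k\qquad(j\le k).$$
The sequence $(p_k)$ is bounded, so it converges weak-star to $x^*$. By (6), $x^*\in\partial_A^{\rm seq}I(x_0)$. Together with (2), this completes the proof of (3).

*Step 4: the criterion.* By (2), (3) and (5), the inclusion in (3) is an equality exactly when $\partial_CI(x_0)\subset\partial^{\rm Fen}I(x_0)$. By (C), this means that
$$I^\circ(x_0;h)\le I(x_0+h)-I(x_0)\qquad\forall h\in X.$$
By (8) and Lemma 4.1, the latter holds if and only if, for a.e. $t$,
$$f_t^\circ(x_0(t);v)\le f_t(x_0(t)+v)-f_t(x_0(t))\qquad\forall v\in\mathbf R^n.$$
By (C) and (2) applied to $f_t$, this is condition (4). Finally, (4) and (2) force $\partial^-f_t(x_0(t))=\partial_Cf_t(x_0(t))$ for a.e. $t$, which gives the last assertion. ■

Regularity alone does not ensure coincidence, as was observed in [11, Example 4.1]. Condition (4) explains that example.

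**Example 4.1** *Let $T=[0,1]$ and $f(t,u)=|\sin u|$. Then $f_t$ is regular at $0$, but $\partial_Cf_t(0)=[-1,1]$ and $\partial^{\rm Fen}f_t(0)=\{0\}$. So $\partial_LI_f(0)\ne\partial_AI_f(0)$.*

The result on dense coincidence [11, Theorem 4.4] also follows quickly.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, $\partial_LI_f(x)=\partial_AI_f(x)$ for all $x$ in a dense subset of $X$ if and only if $f_t$ is convex for a.e. $t$. In that case equality holds for all $x\in X$.*

**Proof.** If almost every $f_t$ is convex, then (4) holds at every point by (C).

Conversely, at a point $x$ of coincidence, (3), (5) and (C) give $\partial^{\rm Fen}I_f(x)\ne\emptyset$. Hence
$$2I_f(x)\le I_f(x+h)+I_f(x-h)\qquad\forall h\in X.$$
By density and continuity this holds for every $x\in X$. Apply Lemma 4.1 to $\varphi(t,u,v)=2f_t(u)$ and $\psi(t,u,v)=f_t(u+v)+f_t(u-v)$. Almost every $f_t$ is midpoint convex and continuous, hence convex. ■

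**Remark 4.1** Both theorems remain true without the separability of $X$. It was used only in Step 3, where a classical Hilbert space device can replace it. By Lemma 4.2, choose $p_k\in G_k$ recursively so that $e_k=p_k-x^*$ satisfies $|\langle e_k,\rho e_j\rangle|\le1/k$ for $j<k$. In $L^2(T,\rho\mu;\mathbf R^n)$ the sequence $(e_k)$ is bounded, and its inner product with each fixed $e_j$ tends to $0$. Testing on the closed span of the $e_j$ and on its orthogonal complement shows that $e_k\to0$ weakly. Thus $\langle e_k,\rho\xi\rangle\to0$ for every $\xi\in L^\infty(T,\mathbf R^n)$. The functions $\rho\xi$ are dense in $X$ and $(e_k)$ is bounded in $X^*$, so $p_k\to x^*$ weak-star.
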